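# A Short Proof of the Regret Bounds for Bayesian Optimization with Unknown Cost-Varying Variable Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with cost-varying variable subsets (BOCVS), a learner pays to fix some coordinates of each query and leaves the others to chance. Hoang, Nguyen, and Tran (2025) bounded the quality regret and the cost regret of an explore-then-commit algorithm when the costs are random and unknown. Their proof imports four lemmas on Gaussian process regression and martingales, two of which rest on separate mixture arguments. We give a short proof that imports none of them. One Gram–Schmidt orthogonalization supplies every fact about the posterior that is needed, and the only concentration results used are the scalar inequalities of Ville and Hoeffding. The algorithm, its confidence parameter, and the success probability are unchanged. The bounds come with explicit constants and a slightly better dependence on the number of control sets.

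## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function from a small number of noisy evaluations. In the BOCVS model of Tay et al. (2023), controlling a coordinate of the query has a price. The learner chooses a *control set* of coordinates, assigns their values, and lets the environment draw the rest.

A greenhouse is an example. A grower can pay to regulate temperature, humidity, or both, at energy prices that fluctuate. If any yield close to the best is acceptable, the grower wants the cheapest set of controls that can reach such a yield.

Hoang, Nguyen, and Tran (2025), henceforth HNT, formalize this goal with two regrets and bound both in their Theorem 1. We know of no other proof of that theorem. Most of the work in theirs lies in what it imports.

First, it uses the confidence bound of Chowdhury and Gopalan (2017), which comes from a self-normalized inequality proved by mixing over a Gaussian measure on a function space. Second, it passes from realized to expected confidence widths by a lemma of Kirschner and Krause (2018), which needs another mixture argument, an exponential martingale inequality, and a variance bound. Third, it uses two lemmas on information gain. These are stated for a whole query sequence but are needed for subsequences.

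We remove all of these dependencies. Our contributions are the following.

- We show that a single orthogonalization gives the posterior error bound, a one-step recursion for its radius, and the information-gain bound on any subset of rounds.
- We obtain both the validity of the confidence intervals and the bound on their expected widths directly from Ville's inequality, each by a one-variable calculation.
- We condense HNT's regret calculation to one chain of inequalities between two rounds. No best exploration round is selected, and the sums of widths are not split by control set.

Section 6 credits the earlier ideas that we use. The complete proof is in Appendix A.

## 2 Preliminaries

### 2.1 Gaussian Process and Bayesian Optimization

Let $\mathcal X=[0,1]^d$. Let $k$ be a positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The objective $f\in\mathcal H$ satisfies $\|f\|\le B$. In round $t$, the query $x_t$ returns $y_t=f(x_t)+\xi_t$.

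Write $\mathcal F_t$ for the history of the first $t$ rounds and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The noise is $\sigma$-sub-Gaussian:
$$\mathbb E\big[e^{z\xi_t}\mid\mathcal F_{t-1},x_t\big]\le e^{z^2\sigma^2/2}\qquad(z\in\mathbb R).\tag{1}$$

Put $\mathbf k_t(x)=(k(x,x_j))_{j\le t}$, $\mathbf K_t=(k(x_j,x_{j'}))_{j,j'\le t}$ and $\mathbf y_t=(y_j)_{j\le t}$. The posterior mean and variance are
$$\begin{aligned}\mu_t(x)&=\mathbf k_t(x)^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf y_t,\\ \sigma_t^2(x)&=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf k_t(x).\end{aligned}\tag{2}$$
HNT's analysis takes $\lambda=1+2/T$ for horizon $T$. We allow any $\lambda\in[1,3]$.

The maximum information gain is the nondecreasing sequence
$$\gamma_n=\sup_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det(\mathbf I+\lambda^{-1}\mathbf K_n),\qquad\gamma_0=0.$$

### 2.2 Two classical inequalities

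The proof cites only the following results.

**Ville (1939).** Suppose that $D_t$ is $\mathcal F_t$-measurable and $\mathbb E_{t-1}e^{D_t}\le1$ for each $t$. Then, with probability at least $1-\delta$,
$$D_1+\dots+D_t\le\log(1/\delta)\quad\text{for all }t\le T.$$
This is Markov's inequality for the supermartingale $e^{D_1+\dots+D_t}$, stopped when it first exceeds $1/\delta$.

**Hoeffding (1963).** The average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

## 3 Problem Definition

There are $m$ control sets $\mathcal I_1,\dots,\mathcal I_m\subseteq[d]$. An *action* $a=(i,z)$ consists of an index $i\in[m]$ and values $z$ for the coordinates in $\mathcal I_i$. It produces the query $[z,\mathbf X^{-i}]$, whose remaining coordinates $\mathbf X^{-i}$ are drawn afresh from a known distribution. The value of the action is
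$$F(a)=\mathbb E\,f([z,\mathbf X^{-i}]).$$
Successive plays of control set $i$ reveal successive terms of an i.i.d. sequence of costs with unknown mean $c_i$.

As in HNT, $f\ge0$, and the maxima in the problem and the algorithm are assumed to be attained. Let $M^f=\max_xf(x)$. Let $v=\max_aF(a)$, attained by an action $a^+$ with control set $i^+$.

Fix a tolerance $\alpha\in[0,1]$, and call an action $a$ *acceptable* if $F(a)\ge(1-\alpha)v$. Let $a^*$ be an acceptable action whose control set $i^*$ has the least mean cost. If the learner plays $a_t=(i_t,z_t)$ in round $t$, the two regrets are as follows.

- Quality regret: $\ R_T^f=\sum_{t=1}^Tr_t$, where $r_t=(1-\alpha)v-F(a_t)$.
- Cost regret: $\ R_T^c=\sum_{t=1}^T\max\{c_{i_t}-c_{i^*},0\}$.

## 4 Method

We analyze HNT's algorithm. For $a=(i,z)$, define
$$\begin{aligned}U_t(a)&=\mathbb E\,(\mu_{t-1}+\beta_t\sigma_{t-1})([z,\mathbf X^{-i}]),\\ L_t(a)&=\mathbb E\,(\mu_{t-1}-\beta_t\sigma_{t-1})([z,\mathbf X^{-i}]),\end{aligned}$$
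where the expectation is over $\mathbf X^{-i}$ alone. Let $T_i(t)$ count the plays of $i$ before round $t$, and let $\hat c_i(t)$ be their average cost. Put
$$c_i^{\rm LCB}(t)=\max\Big\{\hat c_i(t)-\sqrt{2\log T/T_i(t)},\ 0\Big\}.$$

**Algorithm 1 (HNT).** The inputs are integers $\tau\ge1$ and $T\ge m\tau$, and the tolerance $\alpha$. Ties are broken by a fixed measurable rule.

1. *Exploration.* For $t=1,\dots,m\tau$, take $i_t\equiv t\pmod m$ and choose $z_t$ to maximize $U_t(i_t,\cdot)$.
2. *Initial thresholds.* Set $\overline{lcb}=\max_{t\le m\tau}\max_aL_t(a)$. Set $\overline{ucb}_i$ to the minimum of $\max_zU_t(i,z)$ over a prescribed set of exploration rounds $t$.
3. *Exploitation.* For $t=m\tau+1,\dots,T$:
   - Replace $\overline{lcb}$ by $\max\{\overline{lcb},\max_aL_t(a)\}$, and each $\overline{ucb}_i$ by $\min\{\overline{ucb}_i,\max_zU_t(i,z)\}$.
   - Let $\mathcal S_1=\{i:\overline{ucb}_i\ge(1-\alpha)\overline{lcb}\}$. If this set is empty, reset the thresholds using round $t$ alone and recompute it.
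   - Among the members of $\mathcal S_1$ with the smallest $c_i^{\rm LCB}(t)$, play the action that maximizes $U_t$.

The proof works for any choice of the rounds in step 2. HNT define $\mathcal S_1$ with $\ge$ in their text and with $>$ in their listing. The remark that ends Appendix A covers the second form.

## 5 Main theorem

**Theorem 1.** *Suppose that the costs lie in $[0,1]$. Let $\delta\in(0,1)$, and set*
$$\beta_t=B+\sigma\sqrt{2\big(\gamma_{t-1}+1+\log(1/\delta)\big)},\qquad W(n)=12\sqrt{n\gamma_n}+4\log(1/\delta).$$
*With probability at least $1-3\delta-2/T^2$, Algorithm 1 satisfies both*
$$R_T^f\le(m-1)\tau M^f+\beta_T\,W(T-m\tau)+\frac{T-(m-1)\tau}{\tau}\,\beta_{m\tau}\,W(\tau)\tag{3}$$
*and*
$$R_T^c\le m\tau+2(T-m\tau)\sqrt{\frac{2\log T}{\tau}}.\tag{4}$$

This implies Theorem 1 of HNT term by term. They state (3) and (4) up to unspecified constants, with
$$\sqrt{4(T+2-m\tau)\gamma_{T-m\tau}}+m\log\frac m\delta\qquad\text{and}\qquad\sqrt{\tau\gamma_\tau}+\log\frac m\delta$$
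in place of $W(T-m\tau)$ and $W(\tau)$. When $\gamma_n$ is polylogarithmic, taking $\tau\approx(T/m)^{2/3}$ makes both regrets $\tilde O(m^{1/3}T^{2/3})$.

The idea of the proof is to give each noise term its own coordinate. The noisy observations then become exact inner products with a vector made of $f$ and the noise, and computing the posterior amounts to an orthogonal projection. Each of HNT's imported lemmas gives way to an elementary step.

| Imported by HNT | Replacement in Appendix A |
|---|---|
| Confidence bound (their Lemma 5) | Cauchy–Schwarz, Pythagoras, a scalar Gaussian integral, and Ville |
| Information-gain identity and variance sum (their Lemmas 4 and 6) | Volume equals base times height, and Cauchy–Schwarz |
| Concentration of conditional means (their Lemma 7) | $e^{-s}\le1-s/2$ on $[0,1]$, and Ville |

## 6 Related work

Hayashi, Honda, and Kashima (2022) studied BO with partially specified queries, and Tay et al. (2023) attached costs to the control sets. The two regrets and the explore-then-commit design go back to the finite-armed model of Sinha et al. (2021). In Appendix A.2, the comparison of an exploitation round with an exploration round of $i^+$ is a condensed form of HNT's argument, and the cost estimate is theirs.

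Confidence bounds under adaptive sampling usually follow the self-normalized approach of Abbasi-Yadkori, Pál, and Szepesvári (2011). The supermartingale in our Lemma 3, and the radius it gives, are those of Flynn and Reeb (2025), who reach them through a multivariate Gaussian mixture and optimization over a confidence ellipsoid. Kirschner et al. (2025) develop mixing one round at a time in general. Maran and Szepesvári (2026, Lemma C.2) verify the self-normalized supermartingale with one scalar Gaussian per round, and we use the same device. Their argument controls the noise part of the error through rank-one inverse and determinant updates of a covariance operator. Our residual norm handles noise and bias together and needs no such updates. Substituting any of these derivations into HNT's proof would still leave its other three imports in place.

The geometric ingredients are also known individually. Lemma 2(a) is the error bound of Golomb and Weinberger (1959) in a space enlarged by noise coordinates. See Kanagawa et al. (2018, Section 3.4) for the enlargement, and Lahr et al. (2025, Lemma 1) for this bound at distinct inputs. Summed over rounds, Lemma 2(b) is the identity of Zhdanov and Kalnishkan (2013). Bounding sums of posterior variances by the information gain is due to Srinivas et al. (2010), and the exponential estimate in Lemma 4 is the usual multiplicative Chernoff argument. Our contribution is to derive the posterior facts together from one projection and thereby obtain a short, complete proof of the regret theorem.

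## 7 Conclusion

HNT's quality and cost guarantees follow from one orthogonalization, three applications of Ville's inequality, and Hoeffding's inequality. The argument gives explicit constants and replaces the terms $m\log(m/\delta)$ and $\log(m/\delta)$ by $\log(1/\delta)$.

## Appendix A: Theoretical Proof

### A.1 Lemmas

The following quantities are determined by $\mathcal F_{t-1}$ and $x_t$:
$$s_t=\sigma_{t-1}(x_t)\in[0,1],\qquad b_t=f(x_t)-\mu_{t-1}(x_t),\qquad g_t=\tfrac12\log(1+s_t^2/\lambda).$$
Work in the Hilbert space $\mathcal H\oplus\mathbb R^T$, and let $e_1,\dots,e_T$ be the standard basis of the second summand. Put
$$\phi_x=k(x,\cdot),\qquad\psi_t=\phi_{x_t}+\sqrt\lambda\,e_t,\qquad\theta_t=f+\frac1{\sqrt\lambda}\sum_{j\le t}\xi_je_j.$$
Let $Q_t$ be the orthogonal projection onto $\{\psi_1,\dots,\psi_t\}^\perp$, and let $\rho_t=\|Q_t\theta_t\|$. In particular, $\rho_0=\|f\|\le B$.

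**Lemma 2.** *On every run:*

*(a) $|f(x)-\mu_t(x)|\le\rho_t\,\sigma_t(x)$ for all $x\in\mathcal X$ and $0\le t\le T$.*

*(b) $\rho_t^2-\rho_{t-1}^2=\dfrac{\xi_t^2}{\lambda}-\dfrac{(b_t+\xi_t)^2}{\lambda+s_t^2}$ for all $t\in[T]$.*

*(c) $\sum_{t\in A}g_t\le\gamma_{|A|}$ for all $A\subseteq[T]$.*

*Proof.* (a) The Gram matrix of $\psi_1,\dots,\psi_t$ is $\mathbf K_t+\lambda\mathbf I$. The formula for an orthogonal projection therefore gives
$$\langle Q_tp,Q_tq\rangle=\langle p,q\rangle-\mathbf p^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf q,$$
where $\mathbf p$ and $\mathbf q$ list the inner products of $p$ and $q$ with $\psi_1,\dots,\psi_t$. That list is $\mathbf k_t(x)$ for $\phi_x$, and it is $\mathbf y_t$ for $\theta_t$. Since $\langle\theta_t,\phi_x\rangle=f(x)$, comparison with (2) yields
$$\sigma_t(x)=\|Q_t\phi_x\|,\qquad f(x)-\mu_t(x)=\langle Q_t\theta_t,Q_t\phi_x\rangle.\tag{5}$$
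Now apply Cauchy–Schwarz.

(b) The vector $e_t$ is orthogonal to $\phi_{x_t}$, to $\theta_{t-1}$, and to $\psi_1,\dots,\psi_{t-1}$. Hence
$$h_t:=Q_{t-1}\psi_t=Q_{t-1}\phi_{x_t}+\sqrt\lambda\,e_t,\qquad Q_{t-1}\theta_t=Q_{t-1}\theta_{t-1}+\frac{\xi_t}{\sqrt\lambda}\,e_t,$$
and both sums are orthogonal. By (5),
$$\|h_t\|^2=\lambda+s_t^2,\qquad\|Q_{t-1}\theta_t\|^2=\rho_{t-1}^2+\xi_t^2/\lambda,\qquad\langle Q_{t-1}\theta_t,h_t\rangle=b_t+\xi_t.$$
We obtain $Q_t\theta_t$ from $Q_{t-1}\theta_t$ by removing its component along $h_t$, so (b) is Pythagoras' theorem.

(c) A Gram determinant is the product of the squared distances from each vector to the span of its predecessors. In the family $(\psi_t)_{t\in A}$, this distance is at least $\|h_t\|$, which is the distance from $\psi_t$ to the span of *all* earlier $\psi_j$. Writing $\mathbf K_A$ for the kernel matrix of $(x_t)_{t\in A}$, we get
$$\prod_{t\in A}(\lambda+s_t^2)\le\det(\mathbf K_A+\lambda\mathbf I)\le\lambda^{|A|}e^{2\gamma_{|A|}}.$$
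Divide by $\lambda^{|A|}$ and take logarithms. ∎

**Lemma 3.** *With probability at least $1-\delta$, we have $L_t(a)\le F(a)\le U_t(a)$ for all $t\in[T]$ and all actions $a$.*

*Proof.* By Lemma 2(a), it suffices to show that $\rho_t\le\beta_{t+1}$ for all $t<T$. If $\sigma=0$, the noise vanishes and Lemma 2(b) gives $\rho_t\le B$. So assume $\sigma>0$, and set
$$D_t=\frac{\lambda}{2\sigma^2}(\rho_t^2-\rho_{t-1}^2)-g_t.$$
Condition on $\mathcal F_{t-1}$ and $x_t$, and take $Z\sim N(-b_t/\sigma,\ s_t^2/\lambda)$ independent of $\xi_t$. A scalar Gaussian $G\sim N(u,\omega)$ with $\omega\ge0$ satisfies
$$\mathbb Ee^{-G^2/2}=(1+\omega)^{-1/2}e^{-u^2/(2+2\omega)}.$$
Apply this to $G=Z-\xi_t/\sigma$ with $\xi_t$ held fixed, and then use Lemma 2(b):
$$\mathbb E_Z\,e^{Z\xi_t/\sigma-Z^2/2}=\exp\left(\frac{\xi_t^2}{2\sigma^2}-\frac{\lambda(b_t+\xi_t)^2}{2\sigma^2(\lambda+s_t^2)}-g_t\right)=e^{D_t}.$$
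For each fixed $Z$, the integrand on the left has mean at most $1$ over $\xi_t$, by (1). Thus $\mathbb E_{t-1}e^{D_t}\le1$.

The terms $\rho_t^2-\rho_{t-1}^2$ telescope. By Ville's inequality, Lemma 2(c), and $\lambda\ge1$, with probability at least $1-\delta$,
$$\rho_t^2\le B^2+2\sigma^2\big(\gamma_t+\log(1/\delta)\big)<\beta_{t+1}^2\quad\text{for all }t<T.\tag{6}$$
∎

**Lemma 4.** *For each nonrandom $A\subseteq[T]$, with probability at least $1-\delta$,*
$$2\sum_{t\in A}\mathbb E_{t-1}s_t\le W(|A|).$$

*Proof.* On $[0,1]$ we have $e^{-s}\le1-s/2$, so
$$\mathbb E_{t-1}e^{-s_t}\le1-\tfrac12\mathbb E_{t-1}s_t\le e^{-\frac12\mathbb E_{t-1}s_t}.$$
Apply Ville's inequality with $D_t=\frac12\mathbb E_{t-1}s_t-s_t$ for $t\in A$ and $D_t=0$ otherwise. With probability at least $1-\delta$,
$$2\sum_{t\in A}\mathbb E_{t-1}s_t\le4\sum_{t\in A}s_t+4\log(1/\delta).$$
Since $\log(1+u)\ge u/(1+u)$ and $\lambda\le3$, we have $2g_t\ge s_t^2/4$. Cauchy–Schwarz and Lemma 2(c) now give $\sum_{t\in A}s_t\le\sqrt{8|A|\gamma_{|A|}}$. Finally, $4\sqrt8<12$. ∎

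### A.2 Proof of Theorem 1

Let $J$ be the nonrandom set of the $\tau$ exploration rounds that use $i^+$. Put
$$w_t=U_t(a_t)-L_t(a_t)=2\beta_t\,\mathbb E_{t-1}s_t,\qquad\varepsilon=\sqrt{2\log T/\tau}.$$

Apply Lemma 3, and apply Lemma 4 to $J$ and to $\{m\tau+1,\dots,T\}$. Since $\beta_t$ is nondecreasing, outside an event of probability at most $3\delta$ we have
$$L_t\le F\le U_t\ \text{ for all }t,\qquad\sum_{j\in J}w_j\le\beta_{m\tau}W(\tau),\qquad\sum_{t>m\tau}w_t\le\beta_TW(T-m\tau).\tag{7}$$

Next apply Hoeffding's inequality to each of the $mT\le T^2$ pairs $(i,n)\in[m]\times[T]$. Outside an event of probability at most $T^2\cdot2T^{-4}=2/T^2$, the average of the first $n$ costs of $i$ is within $\sqrt{2\log T/n}$ of $c_i$ for every pair. Since $T_i(t)\ge\tau$ after exploration and $c_i\ge0$, this gives
$$c_i-2\varepsilon\le c_i^{\rm LCB}(t)\le c_i\qquad(i\in[m],\ t>m\tau).\tag{8}$$
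Assume (7) and (8). The rest of the argument is deterministic.

**Phase 1.** For $j\in J$, the action $a_j$ maximizes $U_j$ over a set that contains $a^+$. Therefore
$$F(a_j)\ge L_j(a_j)=U_j(a_j)-w_j\ge v-w_j,\tag{9}$$
and so $r_j\le w_j$. Each of the other $(m-1)\tau$ exploration rounds has $r_t\le M^f$. Every exploration round has cost regret at most $1$.

**Phase 2.** By (7), every value assigned to $\overline{lcb}$ is at most $v$, and every value assigned to $\overline{ucb}_{i^*}$ is at least $F(a^*)$. Hence
$$\overline{ucb}_{i^*}\ge F(a^*)\ge(1-\alpha)v\ge(1-\alpha)\overline{lcb}.\tag{10}$$
Thus $i^*\in\mathcal S_1$ in every exploitation round, and the thresholds are never reset.

Fix $t>m\tau$ and $j\in J$. Since $z_t$ maximizes $U_t(i_t,\cdot)$ and $i_t\in\mathcal S_1$,
$$F(a_t)+w_t\ge U_t(a_t)\ge\overline{ucb}_{i_t}\ge(1-\alpha)\overline{lcb}\ge(1-\alpha)L_j(a_j)\ge(1-\alpha)(v-w_j),$$
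where the last step is (9). Hence $r_t\le w_t+w_j$. Average over $j\in J$, sum over $t>m\tau$, and add Phase 1:
$$R_T^f\le(m-1)\tau M^f+\sum_{t>m\tau}w_t+\Big(1+\frac{T-m\tau}{\tau}\Big)\sum_{j\in J}w_j.$$
Together with (7), this proves (3).

Finally, $i_t$ minimizes $c_i^{\rm LCB}(t)$ over $\mathcal S_1$, which contains $i^*$. By (8),
$$c_{i_t}-2\varepsilon\le c_{i_t}^{\rm LCB}(t)\le c_{i^*}^{\rm LCB}(t)\le c_{i^*}.$$
Each exploitation round therefore has cost regret at most $2\varepsilon$. Adding Phase 1 proves (4). ∎

**Remark (the strict test).** If $\mathcal S_1$ is defined with $>$, degenerate instances must be excluded. For example, when $k\equiv0$ or $B=\sigma=0$, that test rejects every control set even after a reset. Suppose then that $\sigma>0$, and that either $k(x,x)>0$ for all $x$ or $(1-\alpha)v>0$.

Under either condition, the query produced by $a^*$ has $\phi_x\ne0$ with positive probability. At such a point $\sigma_t(x)=\|Q_t\phi_x\|>0$, because no nonzero combination of the $\psi_j$ lies in $\mathcal H$. The strict inequality in (6) then gives $U_t(a^*)>F(a^*)$ for every $t$. So the first inequality in (10) is strict, and the rest of the proof is unchanged.
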